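# Universality and Hardness of Fragmented Obedient Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fragmented obedient equilibrium (FOE), competing mediators recommend routes so as to minimize their own users' travel costs, subject to obedience within a tolerance $\epsilon$. We study FOE with affine latencies and explicitly listed routes. Fix any $\epsilon>0$ and two or more mediators, one of which is strictly largest. We show that, up to a change of units, every nonempty compact semialgebraic subset of a cube is exactly the set of equilibrium flows on designated routes of a game with one origin and one destination. Computing an FOE of such a game is FIXP-hard, and approximating one to inverse-polynomial accuracy is PPAD-hard, although the relevant best responses have closed forms. With several origin–destination pairs, an FOE is computable in polynomial time if each pair has two routes. With three routes per pair, exact computation is FIXP-hard and approximation to a small constant accuracy is PPAD-complete. Finally, damped best responses approach the equilibrium set with two routes, but can fail to converge with three routes, one pair, and two mediators.

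## 1 Introduction

### 1.1 Motivation

Picture a city whose drivers are divided between two navigation apps. Each app sends some drivers on detours to relieve the rest of its users, and a driver accepts a detour only if it is expected to cost little extra time. A traffic engineer knows every latency function and both market shares, and can calculate what either app should do against the other. Can the engineer predict the traffic?

Wang and Anastasopoulos (2026) model this situation by fragmented obedient equilibrium. For affine latencies and at most four routes, they reduce a best response to a semidefinite program (SDP), and they search for equilibria by damped best responses. They ask which routing outcomes can arise. They also leave open the convergence of their procedure, computation beyond four routes, and the extension to several origin–destination ($O$–$D$) pairs with few routes each.

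One might expect simple answers. At $\epsilon=0$, a Wardrop equilibrium gives an FOE. At large $\epsilon$, an equilibrium of the atomic splittable game gives one. Both solve convex quadratic programs. We show that the intermediate tolerances can encode the Nash equilibria of any finite game.

### 1.2 Related work

Affine routing with common latencies is usually governed by a potential. This is so for Wardrop equilibria (Beckmann et al., 1956) and for atomic splittable equilibria (Cominetti et al., 2009). In convex potential games, exactly obedient recommendations give only Wardrop costs (Koessler et al., 2023, Proposition 4), which explains the case $\epsilon=0$. Even for unsplittable congestion games, the potential places equilibrium computation in PPAD $\cap$ PLS (Babichenko and Rubinstein, 2021).

The closest hardness result is due to Klimm and Warode (2020). They prove PPAD-completeness for atomic splittable games with *player-specific* affine latencies. Those games have rational equilibria; see also Filos-Ratsikas et al. (2023). Bernasconi et al. (2025) prove PPAD-completeness for correlated equilibria under coupled constraints supplied as part of the input. In our games, all users face the same latencies, and the constraints are determined by those latencies and one number $\epsilon$. The moment approach to obedient routing goes back to Zhu and Savla (2022).

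Universality theorems for finite games were proved by Datta (2003), Levy (2016), and Vigeral and Viossat (2016). The last two realize every nonempty compact semialgebraic subset of a cube as a projection of a Nash equilibrium set. Encoding arithmetic by equilibrium conditions follows Daskalakis et al. (2009) and Etessami and Yannakakis (2010), and our approximation lower bounds start from Deligkas et al. (2022). The new step is to implement this arithmetic with obedience constraints in an affine routing game.

### 1.3 Contributions and illustration

Our main result is a universality theorem for the single-pair model with a strictly largest mediator (Theorem 1). It yields FIXP- and PPAD-hardness on instances where the SDP already gives the exact values of the relevant best responses (Theorem 2). Thus better methods for best responses beyond four routes cannot remove the difficulty.

For several pairs, we locate the boundary of tractability between two and three routes per pair (Theorem 3). The same boundary governs damped best responses (Theorem 4). We illustrate their failure on a three-route game whose unique FOE is randomized and irrational.

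## 2 Model

We follow Wang and Anastasopoulos (2026), including the extension to several pairs that they propose.

### 2.1 Network

Each edge $e$ of a finite directed network has latency $c_e(x)=a_ex+b_e$ with $a_e,b_e\ge0$. Each $O$–$D$ pair has an explicitly listed set of routes, which need not contain every path. For an aggregate route flow $f$, the cost $C_r(f)$ of route $r$ is the sum of the latencies of its edges.

### 2.2 Mediators and Policies

Mediator $k\in[K]$ serves demand $s_k>0$ of one pair, with route set $\mathcal R_k$. Its policy $\tau_k$ is a distribution over nonnegative flows $f^{(k)}$ of total mass $s_k$ on $\mathcal R_k$. Mediators sample independently, and $f=\sum_kf^{(k)}$. Mediator $k$ minimizes
$$J_k(\tau)=\mathbb E\Big[\sum_{r\in\mathcal R_k}f^{(k)}_rC_r(f)\Big].$$

### 2.3 Obedience

For $r,q\in\mathcal R_k$, define the obedience residual
$$\Omega_{krq}(\tau)=\mathbb E\big[f^{(k)}_r\,(C_r(f)-C_q(f)-\epsilon)\big].$$
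A policy $\tau_k$ is *obedient* against $\tau_{-k}$ if all its residuals are nonpositive. The obedient policies form a compact set, which contains a Wardrop flow of population $k$ against the rivals. Let $J_k^*(\tau_{-k})$ be the minimum of $J_k$ on this set. The minimizers are the *best responses*.

### 2.4 Fragmented Obedient Equilibrium (FOE)

**Definition 1.** A profile $\tau$ is a *$\delta$-FOE* if, for every $k$ and all $r,q\in\mathcal R_k$,
$$\Omega_{krq}(\tau)\le\delta,\qquad J_k(\tau)\le J_k^*(\tau_{-k})+\delta .$$
An *FOE* is a $0$-FOE.

These are the obedience and optimality quantities that Wang and Anastasopoulos check numerically. A game is *normalized* if all demands, and all route costs at feasible flows, are at most $1$.

By independence, $J_k$ and $\Omega_{krq}$ depend on the rivals only through their aggregate mean flow $v$. They are linear in the moments $m=\mathbb E[g]$ and $Q=\mathbb E[gg^\top]$ of the own flow $g=f^{(k)}$. The *best-response SDP* minimizes $J_k$ subject to obedience and
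$$Q\succeq0,\qquad Q\ge0\ \text{entrywise},\qquad Q\mathbf 1=s_km,\qquad \mathbf 1^\top m=s_k. \tag{1}$$
It is exact for at most four routes and is a relaxation in general.

## 3 Universality of FOE

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

**Theorem 1 (Universality).** *Fix $K\ge2$, demands $s_1>s_2\ge\dots\ge s_K>0$, and $\epsilon>0$. Let $\mathcal T\subseteq[0,1]^h$ be nonempty, compact, and semialgebraic. There are a single-pair affine game with these demands and this tolerance, routes $p_1,\dots,p_h$, and $\gamma>0$ with the following properties.*

*(a) In every FOE, the vector $(f_{p_1},\dots,f_{p_h})$ is deterministic. The set of its equilibrium values is exactly $\gamma\mathcal T$.*

*(b) The best responses of mediators $2,\dots,K$ to any profile, and those of mediator $1$ to any profile of such responses, have closed forms. In these cases the best-response SDP has value $J_k^*$.*

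*(c) Suppose the demands and $\epsilon$ are fixed rationals, and $\mathcal T$ is the set of mixed Nash equilibria of a finite game with rational payoffs. Then the routing game and $\gamma$ are rational and can be computed in time polynomial in the payoff table.*

The proof has three steps. We give a convenient way to specify affine networks, encode $\mathcal T$ by a simple system of equations, and build a routing game whose equilibria solve that system.

### 3.1 A Normal Form for Route Costs

Give each pair a *base route* $o$, and let $\mathcal N$ be the set of all other routes.

**Lemma 1 (Normal form).** *Let $H$ be a symmetric nonnegative matrix and $d,w$ nonnegative vectors, all indexed by $\mathcal N$, with*
$$H_{rr}\ge w_r+\sum_{q\ne r}H_{rq}\qquad(r\in\mathcal N).$$
*For any demands, one can construct an affine network, in polynomial time for rational data, in which each $r\in\mathcal N$ costs*
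$$\widehat C_r(f)=(Hf)_r+d_r$$
*more than its base route. Up to a term independent of $\tau_k$,*
$$J_k=\mathbb E\Big[\sum_{r\in\mathcal N}f_r^{(k)}\big(\widehat C_r(f)-s_kw_r\big)\Big]. \tag{2}$$

We call (2) the *reduced cost*. The term $s_kw_r$ measures the relief that a detour gives to the mediator's population. Individual users ignore it. Since $\widehat C\ge0$, a base route is always cheapest, so obedience needs to be checked only against base routes.

### 3.2 Inhibitory Systems

Write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

**Definition 2.** An *inhibitory system* consists of a nonnegative $n\times n$ matrix $G$ and a vector $\sigma\in\{0,1\}^n$. A *solution* is a vector $y\ge0$ with
$$y_i^{1+\sigma_i}=\big(1-(Gy)_i\big)^+\qquad(i\in[n]).$$

Solutions lie in $[0,1]^n$. Put
$$G'=G+\operatorname{diag}(\mathbf 1-\sigma),\qquad \varphi_i(y)=1-(G'y)_i-\sigma_iy_i^2 .$$
Then $y\ge0$ is a solution if and only if
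$$\varphi_i(y)\le0\quad\text{and}\quad y_i\varphi_i(y)=0\qquad(i\in[n]). \tag{3}$$

**Lemma 2 (Encoding).** *Every nonempty compact semialgebraic $\mathcal T\subseteq[0,1]^h$ is the projection onto the first $h$ coordinates of the solution set of an inhibitory system. For the Nash equilibrium set of a finite game with rational payoffs, a rational system can be constructed in polynomial time.*

### 3.3 The Routing Game of a System

Fix $(G,\sigma)$. Let $M$ be an integer at least as large as $40K$, $16s_1/s_2$, and every row and column sum of $G'$. Define
$$\Gamma=\frac{I}{4M}+\frac{G'}{64M^2}.$$
Its row and column sums are at most $1/(2M)$.

The routes are $o$ and $r_i,u_i,p_i$ for $i\in[n]$. Every mediator may use every route. The symmetric matrix $H$ has unit diagonal, and its only other nonzero entries are
$$H_{r_iu_i}=H_{u_ip_i}=\tfrac14,\qquad H_{r_ip_j}=\Gamma_{ij}.$$
The remaining data are as follows.

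| Route | $d$ | $w$ |
|---|---|---|
| $r_i$ | $\epsilon-1-1/(64M^2)$ | $(\epsilon+M^2)/s_1$ |
| $u_i$ | $\epsilon-(1+\sigma_i)M$ | $(\epsilon+(1-\sigma_i)M)/s_1$ |
| $p_i$ | $0$ | $4/s_2$ |

We choose the unit of time, and then the unit of flow, so that
$$\epsilon-2M\ge\frac{s_2}{s_1}(\epsilon+M^2),\qquad s_2\ge\max\{nM,\ 2(\epsilon+M^2)\}. \tag{4}$$
This is possible because $\epsilon>0$ and $s_2<s_1$. Now $d\ge0$ and $0\le w\le\frac12$, and the off-diagonal row sums of $H$ are at most $\frac12$. Hence Lemma 1 applies.

We call $(r_i,u_i)$ *switch $i$*. Mediator $1$ benefits from both of these detours, but traffic on $u_i$ makes $r_i$ too slow to be obeyed. It therefore uses exactly one of them. Obedience caps its flow on $r_i$, and each unit of this cap is worth $M^2$ to it. Rival traffic on $p_j$ thus strongly affects its choice, while its own traffic on $r_i$ barely affects $p_j$. In this way the symmetric matrix $H$ implements the asymmetric matrix $G$. If the flows on the routes $p_j$ are $y$, the advantage of $r_i$ over $u_i$ is exactly $\varphi_i(y)/64$.

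**Proposition 1 (Exact simulation).** *In every FOE of this game, $(f_{p_i})_{i\in[n]}$ is deterministic. Its equilibrium values are exactly the solutions of $(G,\sigma)$.*

Appendix A proves the two lemmas. Appendix B proves Proposition 1 and Theorem 1.

## 4 Complexity of FOE

FIXP-hardness means that a problem is at least as hard as finding an exact Nash equilibrium of a three-player game. That problem is FIXP-complete (Etessami and Yannakakis, 2010). All inputs in this section are rational.

### 4.1 One Origin–Destination Pair

**Theorem 2 (Hardness for one pair).** *Fix $K\ge2$, rational demands $s_1>s_2\ge\dots\ge s_K>0$, and rational $\epsilon>0$. For single-pair affine games with these parameters, computing the mean flows of an FOE is FIXP-hard. Computing a $\delta$-FOE is PPAD-hard for $\delta=c/R^2$, where $R$ is the number of routes and $c>0$ depends only on the fixed parameters. Both statements hold on games with property (b) of Theorem 1.*

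### 4.2 Few Routes per Pair

With at most four routes per pair, every best response is an exact SDP of constant size. This does not make equilibria easy to find.

**Theorem 3 (Two routes versus three).** *Consider affine games with any number of pairs and mediators.*

*(a) If each pair has at most two routes, an FOE exists and can be computed exactly in polynomial time.*

*(b) If each pair has at most three routes, computing the mean flows of an FOE is FIXP-hard.*

*(c) There is $\delta_0>0$ such that, for every fixed $R\ge3$ and rational $\delta\in(0,\delta_0]$, computing a $\delta$-FOE of a normalized game with at most $R$ routes per pair is PPAD-complete.*

*The hardness in (b) and (c) holds with equal demands and one mediator per pair.*

The lower bounds use the *split game* of a system. It has $2n$ pairs, each with one mediator and its own base route. Pair $i$ also has routes $r_i,u_i$, and pair $n+i$ also has route $p_i$. Let $M$ be an integer at least as large as $80$ and every row and column sum of $G'$. Set $\epsilon=2M$, and give each mediator demand $s=2(\epsilon+M^2)$. Define $H,d,w$ as in Section 3.3, with $s$ in place of $s_1$ and $s_2$.

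Appendix C proves Theorem 2 and Theorem 3(b,c). Appendix D proves Theorem 3(a).

## 5 Computation and Illustration

### 5.1 Damped Best Responses

The procedure of Wang and Anastasopoulos visits the mediators cyclically. Mediator $k$ replaces its moments $x_k=(m,Q)$ by $(1-\lambda)x_k+\lambda\widehat x_k$, where $\widehat x_k$ is a best response to the current rival means and $\lambda\in(0,1]$ is fixed. We consider the infinite sequence of iterates in exact arithmetic.

**Theorem 4 (Convergence and its failure).**

*(a) If each pair has at most two routes, the distance from the iterates to the set of FOE moment profiles tends to zero, for every realizable start and every $\lambda\in(0,1]$.*

*(b) There is a single-pair affine game with two mediators and three routes that has a unique FOE. From the proportional Wardrop start, the iterates fail to converge for every rational $\lambda\in(0,1]$.*

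### 5.2 Illustration on a Three-Route Network

The game in (b) has routes $o,r,u$, demands $(80,40)$, and tolerance $24$. Its edges with nonzero latency are as follows.

| Routes using the edge | $r,u$ | $o,u$ | $o,r$ | $r$ | $u$ |
|---|---|---|---|---|---|
| Latency | $x/2$ | $x/2$ | $x/10$ | $331/4$ | $2x/5+12$ |

In the unique FOE, mediator $2$ sends $y^*=4\sqrt5-8\approx0.944$ on $u$. With probability $12y^*/(27-2y^*)\approx0.451$, mediator $1$ sends $5/4-y^*/2$ on $r$. Otherwise it sends $4-y^*/2$ on $u$. All remaining traffic uses $o$.

Mediator $1$ is willing to randomize only when its rival's flow on $u$ equals the irrational number $y^*$. The iterates are rational, so they never meet this condition. Appendix D gives the proof.

## 6 Discussion

Theorem 1 limits the general predictions that the model can make. Equilibrium flows can form any finite number of separate components, or curves and surfaces of any degree. Theorems 2 and 3 apply to every rule for selecting an equilibrium. Efficient general methods must therefore use further structure, unless PPAD is solvable in polynomial time.

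Several cases remain open. The single-pair construction needs a strictly largest mediator and a growing number of routes. It does not cover equal populations on one pair, or a fixed number of routes on one pair. The listed routes are not all the paths of the network, and we do not treat games that allow every path. We also do not prove membership in FIXP.

## 7 Conclusion

With common affine latencies and listed routes, two mediators of unequal size can reproduce the equilibrium set of any finite game. With several pairs, three routes per pair already make equilibrium computation hard, whereas two routes admit a convex potential. In both constructions the relevant best responses are simple, and the difficulty lies in making them consistent.

## Appendix A. Proofs of the Normal Form and the Encoding

### A.1 Proof of Lemma 1

For each unordered pair of distinct routes $r,q\in\mathcal N$ with $H_{rq}>0$, create an edge of latency $H_{rq}x$ used by exactly $r$ and $q$. For each $r\in\mathcal N$, let $S$ be the total demand of its $O$–$D$ pair, and create two more edges:

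- an edge used only by $r$, with latency $\big(H_{rr}-w_r-\sum_{q\ne r}H_{rq}\big)x+d_r+w_rS$;
- an edge used by all the other routes of that pair, with latency $w_rx$.

All coefficients are nonnegative. Arrange these edges in series, each with a parallel bypass of zero latency. Join the origins and destinations to the ends of this chain by edges of zero latency. Each route takes its assigned edges and bypasses the rest.

The base route of a pair costs $C_o=\sum_qw_q(S-f_q)$, summed over the nonbase routes of that pair. Adding the latencies on $r$ gives $C_r=C_o+(Hf)_r+d_r$. Mediator $k$ therefore pays $\sum_rf_r^{(k)}\widehat C_r(f)+s_kC_o$. The part of $s_kC_o$ that depends on its own flow is $-s_k\sum_rw_rf_r^{(k)}$. This proves (2). ∎

### A.2 Proof of Lemma 2

Write $\langle t\rangle=\min\{1,t^+\}$. A *circuit* is a finite set of variables in $[0,1]$, each with one equation
$$z_i=\Big\langle c_0+\sum_jc_jz_j\Big\rangle\qquad\text{or}\qquad z_i=\sqrt{z_j}.$$
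Cycles and self-references are allowed.

*From circuits to inhibitory systems.* For each $z_j$, add a variable $\bar z_j=(1-z_j)^+$. It equals $1-z_j$, since solutions of inhibitory systems lie in the unit cube. A square-root equation becomes $z_i^2=(1-\bar z_j)^+$.

For $t=c_0+\sum_jc_jz_j$, write $1-t=B-L$, where
$$B=1-c_0+\sum_jc_j^-,\qquad L=\sum_j\big(c_j^+z_j+c_j^-\bar z_j\big).$$
If $B\le0$, then $\langle t\rangle=1$, and we use the equation $z_i=1$. Otherwise use
$$z_i'=(1-L/B)^+,\qquad z_i=(1-Bz_i')^+ .$$
These give $z_i=(1-(1-t)^+)^+=\langle t\rangle$. Thus the solutions of the system project exactly onto those of the circuit.

*Polynomials.* For $x\in[0,1]$, the equations $z=\langle z+x-z'\rangle$ and $z'=\sqrt z$ have the unique solution $z=x^2$, $z'=x$. Indeed, $0<z<1$ forces $z'=x$, while $z=0$ forces $x=0$ and $z=1$ forces $x=1$. Products follow from
$$xx'=2\Big(\frac{x+x'}2\Big)^2-\frac{x^2+x'^2}{2}.$$
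Monomials stay in $[0,1]$, so a circuit can compute $\langle P\rangle$ for every polynomial $P$ in its variables.

*Semialgebraic sets.* A closed semialgebraic set can be written as $\bigcup_a\bigcap_b\{P_{ab}\le0\}$ with finitely many polynomials (Bochnak et al., 1998, Theorem 2.7.2). Hence
$$\rho(x)=\prod_a\Big\langle\sum_b\langle P_{ab}(x)\rangle\Big\rangle$$
takes values in $[0,1]$ and vanishes exactly on $\mathcal T$. Choose $x^0\in\mathcal T$ and impose
$$x_i=\big\langle x_i+\rho(x)(x_i^0-x_i)\big\rangle\qquad(i\in[h]).$$
The argument already lies in $[0,1]$. These equations therefore say $\rho(x)(x^0-x)=0$, which is equivalent to $x\in\mathcal T$.

*Nash equilibria.* Rescale payoffs into $[0,1]$. A player with one action is represented by a constant, so assume each player has at least two. Let $U_{ja}(x)$ be the multilinear payoff of action $a$ of player $j$. Impose
$$x_{ja}=\Big\langle x_{ja}+\frac{1+\langle U_{ja}(x)\rangle}{3}-\theta_j\Big\rangle,\qquad \theta_j=\Big\langle\theta_j+\sum_ax_{ja}-1\Big\rangle .$$
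If $\theta_j=0$, all $x_{ja}$ equal $1$, which forces $\theta_j=1$. If $\theta_j=1$, all $x_{ja}$ equal $0$, which forces $\theta_j=0$. Hence $0<\theta_j<1$ and $\sum_ax_{ja}=1$.

Now $x_{ja}>0$ implies $(1+U_{ja})/3\ge\theta_j$, and $x_{ja}<1$ implies $(1+U_{ja})/3\le\theta_j$. So $x$ is a Nash equilibrium. Conversely, every equilibrium solves the equations with $\theta_j=(1+\max_aU_{ja})/3$. The circuit has size polynomial in the payoff table. ∎

## Appendix B. Proof of the Universality Theorem

We work in the units (4) and use reduced costs. Vectors and norms refer to the nonbase routes. Put $\omega_k=4s_k/s_2$, so that $\omega_1\le M/4$, $\omega_2=4$, and $\omega_k\le4$ for $k\ge2$. Against a rival mean $v$, the reduced cost of an own flow $g$ is
$$g^\top Hg+\ell^\top g,\qquad \ell=Hv+d-s_kw .$$

### B.1 Best Responses of the Smaller Mediators

**Lemma 3.** *Let $k\ge2$, and let $v$ be any rival mean. Let $g^*$ put*
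$$g^*_{p_i}=\tfrac12\big(\omega_k-(Hv)_{p_i}\big)^+$$
*on each $p_i$ and the remaining mass on $o$. Then the point mass at $g^*$ is the unique best response. Every policy satisfies $J_k-J_k^*\ge\mathbb E\|g-g^*\|^2$.*

*Proof.* By (4), $d\ge s_kw$ on the routes $r_i,u_i$, so $\ell\ge0$ there. Thus $g^*=\ell^-/2$ coordinatewise. It is feasible because $n\omega_k/2\le s_k$. We have the identity
$$g^\top Hg+\ell^\top g+\|g^*\|^2=\|g-g^*\|^2+(\ell^+)^\top g+g^\top(H-I)g. \tag{5}$$
Each term on the right is nonnegative for $g\ge0$. All vanish at $g^*$, since $H_{p_ip_j}=0$ for $i\ne j$. Finally, if $g^*_{p_i}>0$, then
$$\widehat C_{p_i}(g^*+v)=\omega_k-g^*_{p_i}\le4\le\epsilon .$$
So $g^*$ is obedient. ∎

### B.2 Best Responses of the Largest Mediator

We use the following identity, verified by expansion. For real $V,V'$, put $\mu=\min\{V,V'\}$ and $\Delta=V-V'$. Then
$$\begin{aligned}&V(\alpha^2-2\alpha)+V'(\beta^2-2\beta)+\kappa\alpha\beta+\max\{V,V'\}\\&\qquad=\mu(\alpha+\beta-1)^2+(\kappa-2\mu)\alpha\beta+\Delta^+(\alpha-1)^2+\Delta^-(\beta-1)^2.\end{aligned} \tag{6}$$

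Let $v$ be the rival mean faced by mediator $1$, and write $y_i=v_{p_i}$. Call $v$ *regular* if $y_i\le3K$ and $v_{r_i}+v_{u_i}\le\frac14$ for all $i$. Define
$$\bar X_i=\epsilon-\widehat C_{r_i}(v)=1+\frac1{64M^2}-(\Gamma y)_i-v_{r_i}-\frac{v_{u_i}}4,$$
$$\bar Y_i=\frac{\epsilon-\widehat C_{u_i}(v)}{1+\sigma_i}=M-\frac{y_i/4+v_{u_i}+v_{r_i}/4}{1+\sigma_i}.$$
For regular $v$, the bound $M\ge40K$ gives $\frac12\le\bar X_i\le2$ and $\frac34M\le\bar Y_i\le M$. In particular, $\bar Y_i\ge60$. Set
$$V_i=M^2\bar X_i,\qquad V_i'=\begin{cases}M\bar Y_i,&\sigma_i=0,\\ \bar Y_i^2,&\sigma_i=1,\end{cases}\qquad \Delta_i=V_i-V_i'.$$
Then $\mu_i=\min\{V_i,V_i'\}$ lies in $[M^2/2,M^2]$.

If $v_{r_i}=v_{u_i}=0$, substitution gives
$$V_i=M^2-\frac{My_i}4+\frac{1-(G'y)_i}{64},\qquad V_i'=M^2-\frac{My_i}4+\frac{\sigma_iy_i^2}{64}.$$
Rival flow on $r_i,u_i$ lowers each value by an amount between $0$ and $M^2(v_{r_i}+v_{u_i})$. Therefore
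$$\Big|\Delta_i-\frac{\varphi_i(y)}{64}\Big|\le M^2(v_{r_i}+v_{u_i}). \tag{7}$$

Write $X_i,Y_i,Z_i$ for mediator $1$'s flows on $r_i,u_i,p_i$, and put $\alpha_i=X_i/\bar X_i$ and $\beta_i=Y_i/\bar Y_i$. Switch $i$ is *on* if $(\alpha_i,\beta_i)=(1,0)$ and *off* if $(\alpha_i,\beta_i)=(0,1)$. Define
$$D_i=(\alpha_i+\beta_i-1)^2+\alpha_i\beta_i+\tfrac12Z_i^2+\Delta_i^+(\alpha_i-1)^2+\Delta_i^-(\beta_i-1)^2 .$$

**Lemma 4.** *Let $v$ be regular. The best responses of mediator $1$ are exactly the lotteries over flows in which $Z=0$ and every switch is on or off, with switch $i$ on if $\Delta_i>0$ and off if $\Delta_i<0$. If a policy has all residuals at most $\delta$ and cost at most $J_1^*+\delta$, then $\sum_i\mathbb E[D_i]\le3M^2n\delta$.*

*Proof.* The linear coefficients of the reduced cost are
$$\ell_{r_i}=-(M^2+\bar X_i),\qquad \ell_{u_i}=-(1+\sigma_i)\bar Y_i-(1-\sigma_i)M,\qquad \ell_{p_i}\ge-\omega_1 .$$
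The residuals for deviations from $r_i$ and $u_i$ to $o$ are the expectations of
$$\begin{aligned}A_i&=X_i\big(X_i+Y_i/4+(\Gamma Z)_i-\bar X_i\big),\\ A_i'&=Y_i\big(Y_i+X_i/4+Z_i/4-(1+\sigma_i)\bar Y_i\big).\end{aligned}$$
Choose the multipliers
$$\nu_i=M^2/\bar X_i-1,\qquad \nu_i'=(1-\sigma_i)(M/\bar Y_i-1).$$
They are nonnegative, and $\nu_i+\nu_i'\le2M^2$. Let $L(g)$ be the reduced cost of $g$ plus $\sum_i(\nu_iA_i+\nu_i'A_i')$.

The terms of $L$ involving only $X_i$ and $Y_i$ sum to
$$V_i(\alpha_i^2-2\alpha_i)+V_i'(\beta_i^2-2\beta_i)+\kappa_i\alpha_i\beta_i,$$
where
$$\kappa_i=\tfrac14(2+\nu_i+\nu_i')\bar X_i\bar Y_i\ge\tfrac14M^2\bar Y_i\ge2\mu_i+1 .$$

Every other term contains some $Z_i$. The terms containing $Z_i$ sum to
$$Z_i^2+Z_i\Big(\ell_{p_i}+\tfrac14(2+\nu_i')Y_i+\sum_j(2+\nu_j)\Gamma_{ji}X_j\Big).$$
Here $Y_i/2\ge\omega_1\beta_i$ and $(2+\nu_i)\Gamma_{ii}X_i\ge M\alpha_i/4\ge\omega_1\alpha_i$. So this sum is at least
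$$Z_i^2+\omega_1(\alpha_i+\beta_i-1)Z_i\ \ge\ \tfrac12Z_i^2-\tfrac12\omega_1^2(\alpha_i+\beta_i-1)^2 .$$
Since $\mu_i-\omega_1^2/2\ge M^2/2-M^2/32\ge1$, identity (6) gives, for every feasible $g$,
$$L(g)+\sum_i\max\{V_i,V_i'\}\ \ge\ \sum_iD_i. \tag{8}$$

For an obedient policy, $J_1\ge\mathbb E[L]$. Hence $J_1\ge-\sum_i\max\{V_i,V_i'\}$, and equality requires every $D_i$ to vanish almost surely. The common zeros of the $D_i$ are exactly the flows in the statement.

Each such flow is feasible because $s_1\ge nM$. It has $A_i=0$, $A_i'\le0$, and $\nu_i'A_i'=0$. It is therefore obedient and attains the bound, as does every lottery over such flows. This proves the first claim. Taking expectations in (8) for a policy as in the second claim gives $\sum_i\mathbb E[D_i]\le\delta+2M^2n\delta$. ∎

### B.3 Proof of Proposition 1

Consider an FOE. By Lemma 3, the smaller mediators play deterministically and use only $o$ and the $p_i$, with at most $2$ units each on any $p_i$. Let $y_i^k$ be the flow of mediator $k$ on $p_i$, and put $y_i=\sum_{k\ge2}y_i^k$. The rival mean of mediator $1$ is regular, and (7) gives $\Delta_i=\varphi_i(y)/64$.

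By Lemma 4, mediator $1$ does not use $p_i$, so $f_{p_i}=y_i$. Let $\pi_i$ be the probability that switch $i$ is on. Mediator $1$ contributes
$$t_i(\pi)=\tfrac14(1-\pi_i)\bar Y_i+\sum_j\Gamma_{ji}\pi_j\bar X_j$$
to the expected value of $\widehat C_{p_i}$. The last sum lies in $[0,1/M]$. The condition of Lemma 3 is $2y_i^k=(\omega_k-t_i-y_i+y_i^k)^+$, which is equivalent to
$$y_i^k=(\omega_k-t_i-y_i)^+\qquad(k\ge2). \tag{9}$$

If $\varphi_i(y)>0$, then $\pi_i=1$ and $t_i\le1/M$. Equation (9) for $k=2$ gives $2y_i\ge4-1/M$. Thus $y_i>1$ and $\varphi_i(y)<0$, a contradiction. If $\varphi_i(y)<0$, then $\pi_i=0$ and $t_i>4$, so $y_i=0$. This proves (3).

Conversely, let $y$ solve the system, and put $I=\{i:y_i>0\}$. Define $\bar X,\bar Y$ from $y$, with no rival flow on the switches. For $i\in I$, choose $t_i^*\in[2,4]$ with
$$\sum_{k\ge2}(\omega_k-t_i^*-y_i)^+=y_i .$$
Such a value exists by continuity: the left side is at least $2-y_i\ge y_i$ at $2$, and is zero at $4$.

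Set $\pi_i=0$ outside $I$. The continuous map
$$\pi_i\longmapsto1-\frac4{\bar Y_i}\Big(t_i^*-\sum_j\Gamma_{ji}\pi_j\bar X_j\Big)\qquad(i\in I)$$
sends $[0,1]^I$ into itself. By Brouwer's theorem it has a fixed point, at which $t_i(\pi)=t_i^*$ for $i\in I$. Outside $I$, we have $t_i(\pi)>4$.

Let mediator $1$ turn the switches on independently with probabilities $\pi_i$, and define the other mediators' flows by (9). These flows sum to $y$ and are best responses by Lemma 3. Mediator $1$ best responds by Lemma 4, because $\Delta_i=0$ on $I$ and $\Delta_i\le0$ elsewhere. The profile is an FOE. ∎

### B.4 Proof of Theorem 1

Apply Proposition 1 to the system from Lemma 2. To return to the prescribed units, suppose that (4) multiplied the demands by $1/\gamma$ and the tolerance by $1/\gamma'$. Replace each latency $c_e(x)$ by $\gamma'c_e(x/\gamma)$. This multiplies flows by $\gamma$, and all objectives and residuals by $\gamma\gamma'$. It therefore preserves equilibria, which proves (a). For rational input, all parameters can be chosen rational with polynomial bit length, which proves (c).

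The closed forms in (b) are those of Lemmas 3 and 4. For the SDP, let $(m,Q)$ satisfy (1). Define a linear functional $\widetilde{\mathbb E}$ on quadratic polynomials in the full own-flow vector by $1\mapsto1$, $g\mapsto m$, and $gg^\top\mapsto Q$.

The mass equalities imply that $\widetilde{\mathbb E}$ gives equal values to polynomials that agree on the hyperplane $\mathbf 1^\top g=s_k$. Every affine function agrees there with a linear one, so $Q\succeq0$ makes $\widetilde{\mathbb E}$ nonnegative on squares of affine functions. It is also nonnegative on each $g_r$ and each $g_rg_q$.

The right sides of (5) and (8) are nonnegative combinations of terms of these kinds. So is everything discarded in deriving (8). Applying $\widetilde{\mathbb E}$ and the obedience constraints shows that the SDP value is at least $J_k^*$. It is at most $J_k^*$ because the SDP is a relaxation. ∎

## Appendix C. Proofs of the Complexity Results

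### C.1 The Split Game and FIXP-Hardness

The split game satisfies the hypotheses of Lemma 1. The matrix $H$ has no entries between distinct switches or between distinct routes $p_i$.

The mediator of pair $n+i$ therefore solves the problem of Lemma 3 on the single coordinate $p_i$, with $\omega_k=4$. The mediator of pair $i$ solves the problem of Lemma 4 on the single switch $i$, with $Z=0$ and $v_{r_i}=v_{u_i}=0$. For this mediator, regularity means $y_j\le6$ for all $j$, and the error bound is $\mathbb E[D_i]\le3M^2\delta$. The argument of Appendix B.3 now applies with only the term $k=2$ in (9). Hence Proposition 1 also holds for the split game.

Apply Lemma 2 to a three-player game. Both resulting routing games have an FOE. In each, a Nash equilibrium is obtained from any FOE by dividing designated mean flows by a rational constant. This proves the FIXP-hardness in Theorems 2 and 3(b). ∎

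### C.2 Approximate Equilibria

Let $n_0=n$ in the single-pair game and $n_0=1$ in the split game. Call the mediators covered by Lemma 3 *small*.

**Lemma 5.** *Suppose $\sigma=0$. There is $\delta_1>0$, depending only on $M$, with the following property. In any $\delta$-FOE of either constructed game with $n_0\delta\le\delta_1$, the total mean flows $y_i$ of the small mediators on $p_i$ satisfy*
$$\big|y_i-(1-(Gy)_i)^+\big|\le\tfrac1{12}\qquad(i\in[n]). \tag{10}$$

*Proof.* Write $o(1)$ for quantities that tend to zero with $n_0\delta$ at a rate depending only on $M$. At most $M$ mediators have access to any one route.

By Lemma 3 and Jensen's inequality, each small mediator's mean is within $\sqrt\delta$ of its best response. For small $\delta_1$, Lemma 4 therefore applies, and (7) gives $\Delta_i=\varphi_i(y)/64+o(1)$. Since $\mathbb E[D_i]=o(1)$,
$$\mathbb E[\alpha_i+\beta_i]=1+o(1),\qquad \mathbb E[Z_i]=o(1),\qquad \mathbb E[X_i]\le2+o(1)$$
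for all $i$.

Suppose $\varphi_i(y)>1/12$. Then $\mathbb E[\alpha_i]=1+o(1)$, so $\mathbb E[Y_i]=o(1)$. Let $z$ be the mean flow on $p_i$ of mediator $2$, or of the mediator of pair $n+i$ in the split game. Its rival mean $v$ satisfies
$$(Hv)_{p_i}\le y_i-z+1/M+o(1).$$
Lemma 3 gives $2y_i\ge y_i+z\ge4-1/M-o(1)$. For small $\delta_1$, this forces $y_i>1$ and $\varphi_i(y)<0$, a contradiction.

Suppose $\varphi_i(y)<-1/12$. Then $\mathbb E[\beta_i]=1+o(1)$, so $\mathbb E[Y_i]/4>4$ for small $\delta_1$. No small mediator's best response uses $p_i$, and hence $y_i=o(1)$.

Together, these cases give $|\min\{y_i,-\varphi_i(y)\}|\le1/12$ for small $\delta_1$. This minimum equals $y_i-(1-(Gy)_i)^+$. ∎

### C.3 PPAD-Hardness

In Pure-Circuit, each node is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$. The gates impose the following conditions.

- A NOT or NOR gate outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
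- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding such an assignment is PPAD-hard, even if each node is the input of exactly one gate (Deligkas et al., 2022, Corollary 2.3).

Create one variable per node. Read a value at most $1/12$ as $0$, a value at least $1/2$ as $1$, and any other value as $\bot$. Give the output of a NOT or NOR gate the equation
$$y_i=\Big(1-2\sum_{j\text{ input}}y_j\Big)^+ .$$
Under (10), inputs that all read as $0$ give $y_i\ge7/12$. An input that reads as $1$ gives $y_i\le1/12$.

For a PURIFY gate with input $j$, add variables $z=(1-5y_j)^+$ and $z'=(1-2y_j)^+$, and let the two outputs be their negations by NOT gates. Under (10):

- If $y_j\le1/12$, both $z$ and $z'$ read as $1$.
- If $y_j\ge1/2$, both read as $0$.
- If $y_j\ge1/5$, then $z$ reads as $0$.
- If $y_j\le1/5$, then $z'\ge31/60$ reads as $1$.

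Thus every nonnegative $y$ satisfying (10) solves the Pure-Circuit instance.

The row and column sums of $G'$ are at most $8$, so $M$ can be taken constant. In the split game, all demands and route costs are then bounded by absolute constants. Normalization changes $\delta_1$ by a constant factor, which proves the hardness in Theorem 3(c).

In the single-pair game, (4) can be met with $\gamma=\Theta(1/n)$ and $\gamma'=\Theta(1)$. In the prescribed units, accuracy $\gamma\gamma'\delta_1/n=\Theta(1/n^2)$ suffices. Since $R=3n+1$, this completes the proof of Theorem 2. ∎

### C.4 Membership in PPAD

Consider a normalized game with at most $R$ routes per pair, and let $\delta\le1$. We may assume $\epsilon\le1$, since obedience is vacuous for $\epsilon\ge1$. Put $\Lambda=2/\delta$ and $N=\lceil8R(1+\Lambda)/\delta\rceil$.

Form a finite game with the $K$ mediators and $K$ auditors. Mediator $k$ chooses a flow whose coordinates are multiples of $s_k/N$. Auditor $k$ either chooses $(r,q)$ and receives $\Lambda\Omega_{krq}$, or abstains and receives zero. Mediator $k$ pays $J_k$ plus its auditor's payoff.

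Each player has a bounded number of actions. Expected payoffs are explicit polynomials of degree at most three in the mixed strategies, with polynomially many terms. Finding an approximate Nash equilibrium of such a succinct game is in PPAD (Daskalakis et al., 2006; Etessami and Yannakakis, 2010). Take a $\delta/4$-Nash equilibrium.

Any flow of mediator $k$ can be rounded to the grid while changing each coordinate by at most $s_k/N$. Route costs are affine with values in $[0,1]$, so each changes by at most $R/N$. Hence the objective and each residual change by at most $4R/N$. Rounding an exactly obedient best response gives a deviation whose total payment is at most
$$J_k^*+4R(1+\Lambda)/N\le J_k^*+\delta/2 .$$
The equilibrium conditions of mediator $k$ and its auditor now yield
$$J_k+\Lambda\max_{r,q}\Omega_{krq}^+\le J_k^*+\delta .$$
Thus $J_k\le J_k^*+\delta$. Since $J_k\ge0$ and $J_k^*\le1$, every residual is at most $2/\Lambda=\delta$. This completes the proof of Theorem 3(c). ∎

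## Appendix D. Proofs for Two and Three Routes

### D.1 Proof of Theorems 3(a) and 4(a)

A mediator with one route has no choice. For each other mediator, let $x_k\in[0,s_k]$ be its flow on its first route. Let $\chi_k$ be the edge-incidence vector of its first route minus that of its second. The cost of the first route minus that of the second is
$$F_k(x)=(Bx)_k+\zeta_k,\qquad B_{kl}=\sum_ea_e\chi_{ke}\chi_{le},$$
where $\zeta_k$ is constant and $B\succeq0$.

If $B_{kk}=0$, the two routes differ only on edges of constant latency. This mediator affects no other mediator. It always chooses the cheaper route, or is always indifferent, so we may set it aside. Assume therefore that every $B_{kk}>0$.

Against fixed rival means, the derivative of mediator $k$'s cost in $x_k$ is
$$F_k+B_{kk}(x_k-\bar x_k),\qquad \bar x_k=\frac{s_k}{B_{kk}}\sum_{e:\chi_{ke}=-1}a_e .$$
The cost is strictly convex in $x_k$. The obedience integrands $x_k(F_k-\epsilon)$ and $(x_k-s_k)(F_k+\epsilon)$ are convex in $x_k$. Replacing a nondegenerate lottery by its mean thus preserves obedience and strictly lowers cost. Best responses are deterministic.

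Let $\xi_-,\xi_0,\xi_+$ be the respective roots in $x_k$ of the increasing functions
$$F_k+\epsilon,\qquad F_k+B_{kk}(x_k-\bar x_k),\qquad F_k-\epsilon .$$
Let $\Pi$ be the projection onto $[0,s_k]$. The obedient flows form the interval $[\Pi\xi_-,\Pi\xi_+]$, so the unique best response is $\Pi(\operatorname{med}\{\xi_-,\xi_0,\xi_+\})$. The median of the roots is the root of the median function,
$$F_k+\operatorname{med}\{-\epsilon,\ B_{kk}(x_k-\bar x_k),\ \epsilon\}.$$
This function is the $k$th partial derivative of the convex, continuously differentiable function
$$\Psi(x)=\tfrac12x^\top Bx+\zeta^\top x+\sum_k\min_{z_k\in\mathbb R}\Big\{\tfrac12B_{kk}(z_k-\bar x_k)^2+\epsilon|x_k-z_k|\Big\}.$$

Best responses are therefore the coordinate minimizers of $\Psi$, and the FOE are its minimizers on $\prod_k[0,s_k]$. Introducing variables for the absolute values gives a convex quadratic program. Such programs can be solved exactly in polynomial time (Kozlov et al., 1980). This proves Theorem 3(a).

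For the dynamics, let $x$ now denote the current means and $\widehat x_k$ the best response. Strong convexity in coordinate $k$ shows that a damped update lowers $\Psi$ by at least
$$\tfrac12\lambda B_{kk}(\widehat x_k-x_k)^2 .$$
Since $\Psi$ is bounded below on the box, these differences tend to zero. Best responses are continuous, so every limit point of the means is a fixed point of all of them.

The variance of mediator $k$'s flow updates as
$$\operatorname{Var}\longmapsto(1-\lambda)\operatorname{Var}+\lambda(1-\lambda)(\widehat x_k-x_k)^2,$$
so it also tends to zero. Every limit point of the moment iterates is thus an FOE moment profile. Compactness gives Theorem 4(a). ∎

### D.2 Proof of Theorem 4(b)

In route order $(r,u)$, the game of Section 5.2 is the network of Lemma 1 for
$$H=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad d=(91/4,\,0),\qquad w=(1/2,\,1/10).$$
Let $(m_r,m_u)$ be mediator $1$'s mean flow. Since $d_r>s_2w_r$, identity (5) shows that mediator $2$ has a unique best response. It puts nothing on $r$, and puts
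$$y=\tfrac12(4-m_u-m_r/2)^+\in[0,2] \tag{11}$$
on $u$. This response is obedient because the expected value of $\widehat C_u$ is at most $4$ when $y>0$.

Against $y\in[0,2]$, put $\bar X=5/4-y/2$ and $\bar Y=4-y/2$. Mediator $1$'s reduced cost for flows $X,Y$ on $r,u$ is
$$X^2+Y^2+XY-(16+\bar X)X-2\bar YY .$$
Add the obedience integrand $X(X+Y/2-\bar X)$ with multiplier $16/\bar X-1>0$. With $\alpha=X/\bar X$ and $\beta=Y/\bar Y$, identity (6) applies to the result with
$$V=16\bar X,\qquad V'=\bar Y^2,\qquad \kappa=(8+\bar X/2)\bar Y>2V'.$$
The flows $(\bar X,0)$ (on) and $(0,\bar Y)$ (off) are obedient and have reduced costs $-V$ and $-V'$. Hence the best responses are exactly the lotteries over whichever of these two flows have the lower cost. Since
$$V-V'=4-4y-y^2/4,$$
the switch is on for $y<y^*=4\sqrt5-8$ and off for $y>y^*$.

If the switch is surely on, (11) gives $y=2-\bar X/4>y^*$. If it is surely off, (11) gives $y=y/4$, so $y=0<y^*$. Neither case is an equilibrium. Thus $y=y^*$ in any FOE, and (11) determines the probability of being on as $12y^*/(27-2y^*)\in(0,1)$. This profile is an FOE, and it is the only one.

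The Wardrop flow puts all traffic on $o$. From this start, mediator $2$'s mean stays on $o$ and $u$, with $y\in[0,2]$. For rational $\lambda$, induction shows that all means are rational. Thus $y\ne y^*$ at every step, and every best response of mediator $1$ is surely on or surely off.

Suppose the means $m^t$ converged. The best-response means $m^t+(m^{t+1}-m^t)/\lambda$ would converge to the same limit, which would satisfy (11). Along a subsequence, mediator $1$'s best response is always on or always off. The limit would then be surely on with $y\le y^*$, or surely off with $y\ge y^*$. Both possibilities were excluded above. ∎
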